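\documentclass{article}
\usepackage{amsmath, amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\begin{document}
\begin{center}
{\bf\large Joint Attainability of Association Matrices for Categorical Data}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The association of a categorical response with a set of explanatory variables never decreases when a variable is added. We ask what else relates the association matrices of the $2^d$ subsets of $d$ variables, and we determine all families of centered matrices that occur, up to a common scale factor. For a binary response, or for $d\le 2$, monotonicity is the only constraint. Otherwise there are further inequalities, and for $d=3$ the exact criterion is a semidefinite completion. For $d\ge4$ this criterion remains exact for matrices with algebraic entries, but the attainable cone is neither closed nor semialgebraic. The main tool is a theorem on linear regression. An isotropic random vector with finitely many values can have linear regression on each of finitely many given subspaces if and only if the subspaces have algebraic coordinates in some basis.
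\end{abstract}

\section{INTRODUCTION}

Feature selection for nominal data compares many subsets of the explanatory variables by their association with a response. A classical measure for this purpose is the $\tau$ of Goodman and Kruskal (1954). Huang, Shi and Wang (2011, 2013) refined it to an association matrix, which is the expected confusion matrix of proportional prediction, and to an association vector, which has one component for each response category. Their selection procedure rests on one inequality: adding a variable never lowers a component of the vector.

It is natural to ask whether this monotonicity is the whole story. If a matrix is proposed for every subset of $d$ variables, when do all the matrices come from one contingency table? We answer this question up to a common factor, which measures the overall distance from independence.

The answer changes twice as $d$ grows, provided that the response has at least three categories. For two variables, monotonicity in the semidefinite order suffices. For three variables, new inequalities appear, and a semidefinite completion problem captures all of them. For four or more variables, there is also an arithmetic obstruction. We give a family of association vectors, rational in a parameter $t$, that occurs exactly when $t$ is an algebraic number.

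Related questions have been studied for other measures. Cover and Van Campenhout (1977) showed that monotonicity is the only restriction on the ordering of feature subsets by their Bayes error. Brooks, Frankel and Kamenica (2022) prescribed whole experiments on a partially ordered set. They proved that Blackwell monotonicity always suffices for a realization by nested signals exactly when the underlying graph is a forest. Association matrices lie between single numbers and whole experiments, and neither result decides our question. The change from two to three variables parallels the dilation theorem of And\^o (1963) and the counterexample of Parrott (1970). Unexpected inequalities and non-closed regions are known for joint entropies (Zhang and Yeung (1997, 1998)), and Dykema, Paulsen and Prakash (2019) used an arithmetic obstruction to show non-closure for quantum correlations.

The main difficulty is that a categorical variable has only finitely many values. Spherical distributions have linear regression on every subspace, and Eaton (1986) showed that this characterizes them. Zhao (2026) describes the possible sets of regression directions for laws with exponential moments, and Lu and Sun (2025) study count models with linear conditional means. We need exactly linear regression on finitely many prescribed subspaces, with finite support. We determine when this is possible. To our knowledge, this theorem and the resulting description of association matrices are new.

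The paper proceeds as follows. Section 2 defines association profiles and disposes of the global association degrees. Section 3 states the regression theorem. Section 4 characterizes the attainable profiles. Examples with three and four variables are given in Section 5, and Section 6 concludes. The proofs are collected in the Appendix.

\section{Association Profiles}

Let $Y$ have $n\ge2$ categories with fixed positive probabilities $p=(p_1,\dots,p_n)$. A {\it categorical} variable is one with finitely many values. Following Huang, Shi and Wang (2011), the association matrix $\gamma(Y|X)$, the association vector $\Theta^{Y|X}=(\theta^{Y=s|X})_s$ and the global association degree are given by
\[
\gamma^{st}(Y|X)=\frac{E[p(Y=s|X)\,p(Y=t|X)]}{p_s},\qquad
\theta^{Y=s|X}=\frac{\gamma^{ss}(Y|X)-p_s}{1-p_s},
\]
and $\tau_\alpha^{Y|X}=\sum_s\alpha_s\theta^{Y=s|X}$, where the weight vector $\alpha$ is a probability vector.

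For categorical variables $X_1,\dots,X_d$ and $S\subseteq[d]=\{1,\dots,d\}$, write $X_S=(X_i)_{i\in S}$, and let $\pi_S$ be the random vector $(p(Y=s|X_S))_s$. Its covariance matrix $C(Y|X_S)$ is the association matrix in centered form:
\begin{equation}\label{eq:C}
C^{st}(Y|X_S)=p_s\big(\gamma^{st}(Y|X_S)-p_t\big),\qquad
C^{ss}(Y|X_S)=p_s(1-p_s)\,\theta^{Y=s|X_S}.
\end{equation}

\begin{definition}\label{def:profile}
A {\rm profile} is a family $F=(F_S)_{S\subseteq[d]}$ of real symmetric $n\times n$ matrices with $F_S\one=0$ and $F_\emptyset=0$. It is
\begin{enumerate}
\item[\rm(1)] {\rm attainable}, if there are $\varepsilon>0$ and a joint distribution of $Y$ with categorical variables $X_1,\dots,X_d$ such that $C(Y|X_S)=\varepsilon F_S$ for all $S$;
\item[\rm(2)] {\rm completable}, if there is a positive semidefinite block matrix $(K_{S,T})_{S,T\subseteq[d]}$ with $K_{S,T}=F_S$ whenever $S\subseteq T$;
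\item[\rm(3)] {\rm monotone}, if $F_T-F_S$ is positive semidefinite whenever $S\subseteq T$.
\end{enumerate}
The three cones of profiles are denoted by $\cA$, $\cG$ and $\cM$, respectively.
\end{definition}

\begin{remark}\label{rmk:incl}
We have $\cA\subseteq\cG\subseteq\cM$. For the first inclusion take $K_{S,T}=\varepsilon^{-1}\mathrm{Cov}(\pi_S,\pi_T)$ and use $E[\pi_T|X_S]=\pi_S$ for $S\subseteq T$. For the second, note that $F_T-F_S=K_{T,T}-K_{S,T}-K_{T,S}+K_{S,S}$.
\end{remark}

A single global degree obeys nothing beyond monotonicity. This elementary fact is the analogue of the result of Cover and Van Campenhout (1977).

\begin{theorem}\label{thm:tau}
Fix a weight vector $\alpha$. A function $g$ on the subsets of $[d]$ has the form $g(S)=\tau_\alpha^{Y|X_S}$ for some categorical variables if and only if it is nondecreasing, $g(\emptyset)=0$ and $g([d])\le1$.
\end{theorem}

\section{Linear Regression with Finitely Many Values}

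All vector spaces in this section are real and finite dimensional. A {\it system} is a vector space $H$ together with a finite list of subspaces $H_i$. Two systems are isomorphic if a linear bijection carries one list to the other. When $H$ is Euclidean, $P_L$ denotes the orthogonal projection onto a subspace $L$, and $P_i=P_{H_i}$.

\begin{definition}
A system is {\rm algebraic} if $H$ has a basis in which every $H_i$ is spanned by vectors whose coordinates are real algebraic numbers. It is {\rm rational} if the coordinates can be taken rational.
\end{definition}

The basis need not be orthonormal, so the definition does not involve the inner product.

\begin{theorem}\label{thm:reg}
For subspaces $H_1,\dots,H_k$ of a Euclidean space $H$, the following are equivalent.
\begin{enumerate}
\item[\rm(i)] There is a random vector $\xi$ in $H$ with finitely many values, mean zero and identity covariance, such that $E[\xi\,|\,P_i\xi]=P_i\xi$ for every $i$.
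\item[\rm(ii)] The system $(H;H_1,\dots,H_k)$ is algebraic.
\end{enumerate}
\end{theorem}

For four distinct lines in a plane, (ii) says that their cross-ratio is algebraic. Arithmetic conditions on cross-ratios also arise in uniqueness problems for X-rays (Gardner and Gritzmann (1997)). The harder implication is the construction of $\xi$, which reduces to a statement about lattices.

\begin{theorem}\label{thm:lattice}
Let $\Lambda$ be any lattice of full rank in a Euclidean space $H\ne0$, and let $\cN\subset\Lambda\setminus\{0\}$ be finite. There is a random vector $\xi\in\Lambda$ with finitely many values, not almost surely zero, such that
\[
E[\ip{\xi}{m}\,|\,P_{m^\perp}\xi]=0\qquad\mbox{for all }m\in\cN.
\]
\end{theorem}

Thus every line that is parallel to a vector of $\cN$ and carries mass has its barycenter at its point nearest to the origin.

\section{Hierarchy of the Three Cones}

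\begin{definition}
A {\rm model} of a profile $F$ consists of a Euclidean space $H$, a linear map $A:\R^n\to H$, and subspaces $H_S$ increasing in $S$, with $H_\emptyset=0$ and $H_{[d]}=H$, such that
\[
F_S=A^*P_SA\qquad\mbox{for all }S\subseteq[d].
\]
The model is {\rm algebraic} if the system $(H;(H_S)_S)$ is algebraic.
\end{definition}

\begin{theorem}\label{thm:model}
A profile is completable if and only if it has a model. It is attainable if and only if it has an algebraic model, and then every sufficiently small $\varepsilon>0$ is admissible in Definition \ref{def:profile}.
\end{theorem}

In particular, $\cA$ does not depend on the marginal distribution $p$. The next theorem compares the three cones for all $n$ and $d$.

\begin{theorem}\label{thm:main}
The cone $\cA$ is convex and its closure is $\cG$. It contains the relative interior of $\cG$ and every member of $\cG$ whose entries are algebraic numbers. Moreover:
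\begin{enumerate}
\item[\rm(i)] if $n=2$ or $d\le2$, then $\cA=\cG=\cM$;
\item[\rm(ii)] if $n\ge3$ and $d=3$, then $\cA=\cG\ne\cM$;
\item[\rm(iii)] if $n\ge3$ and $d\ge4$, then $\cA\ne\cG\ne\cM$, and $\cA$ is neither closed nor semialgebraic.
\end{enumerate}
\end{theorem}

\begin{remark}
A homogeneous linear inequality among the matrices $C(Y|X_S)$ is therefore valid for all categorical variables exactly when it is valid on $\cG$. For a profile with rational entries, attainability is exactly a semidefinite feasibility problem, even on the boundary of the cone. Yet in case {\rm(iii)} no finite Boolean combination of polynomial inequalities describes all attainable profiles.
\end{remark}

\section{EXAMPLES}

In this section $n=3$. A symmetric $3\times3$ matrix with zero row sums is determined by its diagonal, since $2F^{ij}=F^{kk}-F^{ii}-F^{jj}$ for $\{i,j,k\}=\{1,2,3\}$. The examples can thus be stated for association vectors.

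\subsection{With Three Explanatory Variables}

\begin{theorem}\label{thm:ineq}
Let $v_s=p_s(1-p_s)$. Any three categorical variables satisfy
\begin{align}
\sum_{i<j}\Big(2v_i\,\theta^{Y=i|(X_i,X_j)}+2v_j\,\theta^{Y=j|(X_i,X_j)}&-v_k\,\theta^{Y=k|(X_i,X_j)}\Big)\notag\\
&\ge\ 3\sum_{i=1}^3v_i\,\theta^{Y=i|X_i},\label{eq:ineq}
\end{align}
where $k$ is the index different from $i$ and $j$. The same inequality, with $F_S^{ss}$ in place of $v_s\theta^{Y=s|X_S}$, holds for every completable profile.
\end{theorem}

\begin{example}\label{ex:three}
Monotonicity does not imply (\ref{eq:ineq}). Let $e_i$ be the standard basis vectors, put $c_i=3e_i-\one$, and set
\[
F_{\{i\}}=5c_ic_i^*,\qquad
F_{\{i,j\}}=\tfrac32(c_i-c_j)(c_i-c_j)^*+\tfrac{15}2(c_i+c_j)(c_i+c_j)^*,
\]
and $F_{[3]}=\sum_{i<j}F_{\{i,j\}}$. This profile is monotone, because
\[
\tfrac32(x-y)^2+\tfrac{15}2(x+y)^2-5x^2=(2x+3y)^2.
\]
The diagonals of $F_{\{1\}}$ and $F_{\{1,2\}}$ are $(20,5,5)$ and $(21,21,30)$, and the other singletons and pairs follow by symmetry. Inequality (\ref{eq:ineq}) would read $162\ge180$. So the profile is not attainable, although its restriction to any two variables is attainable by Theorem \ref{thm:main}{\rm(i)}.
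\end{example}

\subsection{With Four Explanatory Variables}

\begin{theorem}\label{thm:four}
Let $Y$ be uniform on three categories, and let $t\in\R$. There exist $\varepsilon>0$ and categorical variables $X_1,\dots,X_4$ with
\[
\Theta^{Y|X_1}=\varepsilon(0,3,3),\qquad
\Theta^{Y|X_2}=\varepsilon(3,0,3),\qquad
\Theta^{Y|X_3}=\varepsilon(3,3,0),
\]
\[
\Theta^{Y|X_4}=\frac{3\varepsilon}{1+t+t^2}\big(1,\,t^2,\,(1+t)^2\big),\qquad
\Theta^{Y|X_S}=\varepsilon(4,4,4)\quad(|S|\ge2)
\]
if and only if $t$ is algebraic. If $t$ has degree $D$ over $\Q$, then any such $(X_1,\dots,X_4)$ takes at least $2D$ values.
\end{theorem}

These vectors occur for $t=\sqrt[3]2$, for instance, but not for $t=\pi$. The last assertion shows that the number of categories needed to attain a profile is not bounded by any function of $n$ and $d$.

\section{CONCLUDING REMARKS}

A global association degree can vary over feature subsets in any monotone way. The association vectors and matrices of a non-binary response cannot. Their homogeneous linear inequalities all come from one semidefinite completion, and the only further obstruction is the algebraic condition of Theorem \ref{thm:model}.

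We have not determined the largest admissible $\varepsilon$. Already for $d=1$ this is a question of a different kind, namely the complete positivity of the second moment matrix $\varepsilon F_{\{1\}}+pp^*$. Our construction also gives no useful upper bound on the number of categories. It would be interesting to bound that number in terms of the degrees and heights of the entries of an algebraic profile.

\section*{APPENDIX}

The first lemma is the additive secret sharing scheme of Benaloh and Leichter (1990).

\begin{lemma}\label{lem:share}
Let $Y$ and $Z_T$, $\emptyset\ne T\subseteq[d]$, be jointly distributed categorical variables. There are categorical $X_1,\dots,X_d$ with $p(Y=s|X_S)=p(Y=s|(Z_T)_{T\subseteq S})$ for all $s$ and $S$.
\end{lemma}

\noindent{\bf Proof:}
Code all values in one finite cyclic group. Given $Y$ and all the $Z_T$, choose $(U_{T,i})_{i\in T}$ uniformly among the tuples with sum $Z_T$, independently for different $T$. Put $X_i=(U_{T,i})_{T\ni i}$. Then $X_S$ determines $Z_T$ for $T\subseteq S$. Its conditional law depends only on these $Z_T$, because every proper subtuple of $(U_{T,i})_{i\in T}$ is uniform. $\square$

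\medskip\noindent{\bf Proof of Theorem \ref{thm:tau}:}
Necessity follows from (\ref{eq:C}), Remark \ref{rmk:incl} and $\gamma^{ss}\le1$. Conversely, let $U$ be uniform on $(0,1)$ and independent of $Y$. Put $Z_T=Y$ if $U\le g(T)$ and $Z_T=0$ otherwise, and apply Lemma \ref{lem:share}. Then $\pi_S=e_Y$ if $U\le g(S)$, and $\pi_S=p$ otherwise. Hence $\theta^{Y=s|X_S}=g(S)$ for every $s$. $\square$

\medskip\noindent{\bf Preparation for Theorem \ref{thm:lattice}.}
We shall construct a smooth density that has the required barycenters and keeps them when restricted to $\Lambda$. No lattice is needed until the last step.

Let $\cD$ be the convolution algebra of real compactly supported Schwartz distributions on a Euclidean space $H$. The Laplace transform $\hat u(z)=u(e^{\ip z\cdot})$, $z\in H$, is real analytic, determines $u$, and turns convolution into multiplication. A {\it multiple} of $u$ is an element of $u*\cD$. For $m\ne0$, call $u$ {\it $m$-balanced} if
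\[
\partial_m\hat u=0\quad\mbox{on }m^\perp.
\]
This is the first order quasi-invariance condition of Chalykh and Veselov (1990). The $m$-balanced distributions form a subalgebra of $\cD$. It contains every radial function with compact support, and the point mass $\delta_x$ for $x\perp m$.

We use one standard fact about division.
\begin{quote}
(D) If $w\in\cD$ and $\hat w=0$ on $m^\perp$, then $\hat w(z)=\ip zm\,\hat w_1(z)$ for some $w_1\in\cD$ supported in the convex hull of the support of $w$.
\end{quote}
Indeed, the projection of $w$ onto $m^\perp$ is zero. So $w_1=-w*\ell_+=w*\ell_-$, where $\ell_\pm$ is the measure $ds$ on $\{\pm sm:s\ge0\}$, has the stated support and satisfies $\partial_mw_1=-w$.

\begin{lemma}\label{lem:mult}
Let $\cN\subset H\setminus\{0\}$ be finite and $u\in\cD$. There is a multiple $u'$ of $u$ that is $m$-balanced for all $m\in\cN$ and has the following properties.
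\begin{enumerate}
\item[\rm(a)] If $\hat u(0)=1$, then $\hat u'(0)=1$.
\item[\rm(b)] Let $v\perp\cN$, $h>0$ and $\Pi=\{x:\ip xv\le-h\}$. If $u-\delta_0$ is supported in $\Pi$, then so is $u'-\delta_0$.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof:}
A {\it flat} is an intersection of one or more of the hyperplanes $m^\perp$, $m\in\cN$. A function vanishes to order $k$ on $L$ if all its derivatives of order less than $k$ vanish on $L$. Call $U$ {\it $k$-stationary along $L$} if $U-U\circ P_L$ vanishes to order $k$ on $L$.

We show by induction on $r$ that, for every $k\ge2$, some multiple of $u$ satisfies (a) and (b) and has a transform that is $k$-stationary along every flat of dimension $r$. The lemma is the case $r=\dim H-1$, $k=2$. For $r=-1$ take $u$ itself. For the inductive step, let $w$ be the multiple supplied for dimension $r-1$ and order $k+2k|\cN|$, and put $U=\hat w$.

Fix a flat $L$ of dimension $r$. Write $z=x+y$ with $x\in L$ and $y\in L^\perp$, using orthonormal coordinates for $y$. Taylor's formula gives
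\[
U(x+y)=U(x)+\sum_{0<|\beta|<k}c_\beta(x)y^\beta+O(|y|^k),
\]
locally uniformly in $x$. The function $z\mapsto c_\beta(x)$ is the transform of the projection of $y^\beta w/\beta!$ onto $L$. Put
\[
q_L(z)=\prod_{m\in\cN,\ m\not\perp L}\ip zm .
\]
For each $m$ in this product, $L_m=L\cap m^\perp$ is a flat of dimension $r-1$. Since $U\circ P_{L_m}$ does not depend on $y$, stationarity along $L_m$ shows that $c_\beta$ vanishes to order at least $2k|\cN|$ on $L_m$. The polynomial $q_L(x)^{2k}$ is a product of at most $2k|\cN|$ linear forms, each vanishing on some $L_m$. Repeated use of (D) therefore shows that $c_\beta(x)/q_L(x)^{2k}$ is the transform of an element of $\cD$.

Since $q_L(x)=q_L(z)+O(|y|)$, the binomial theorem gives a polynomial $\tilde q_L$ with $q_L(x)^{2k}=q_L(z)^k\tilde q_L(z)+O(|y|^k)$. Define the transform
\[
\eta_L(z)=q_L(z)^k\,\tilde q_L(z)\sum_{0<|\beta|<k}\frac{c_\beta(x)}{q_L(x)^{2k}}\,y^\beta .
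\]
Then $\eta_L=U-U\circ P_L+O(|y|^k)$, and $\eta_L=0$ on $L$. Any other flat $L'$ of dimension $r$ lies in some $m^\perp$ that does not contain $L$. Hence $q_L=0$ on $L'$, and $\eta_L$ vanishes to order $k$ there.

Let $\eta$ be the sum of the $\eta_L$ over all flats of dimension $r$, and put
\[
U'=(U-\eta)^k-(-\eta)^k .
\]
This is $U$ times a polynomial in $U$ and $\eta$, so it is the transform of a multiple of $u$. Along each $L$ we have $U-\eta=U\circ P_L+O(|y|^k)$ and $\eta=O(|y|)$. Thus $U'=(U\circ P_L)^k+O(|y|^k)$, and $U'$ is $k$-stationary along $L$. Property (a) follows from $U'(0)=U(0)^k$.

For (b), note that $v$ lies in every flat, so $P_L\Pi\subseteq\Pi$. Also $y^\beta\delta_0=0$ for $\beta\ne0$. Hence each $c_\beta$ is the transform of a distribution supported in $\Pi$. Division as in (D) and multiplication by polynomials preserve this property, so $\eta$ has it too. Finally, $U'-1$ is a polynomial without constant term in $U-1$ and $\eta$, and $\Pi+\Pi\subseteq\Pi$. $\square$

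\medskip
Let $b_m$ be the uniform probability measure on the segment $[0,m]$, so that $\hat b_m(z)=(e^{\ip zm}-1)/\ip zm$. Call $f\in C_c^\infty(H)$ {\it good for $\cN$} if, for every $m\in\cN$, it is $m$-balanced and belongs to $b_m*b_m*C_c^\infty(H)$. Replacing $m$ by $-m$ does not change this notion. The good functions form a vector space, which is closed under convolution with distributions that are balanced for all $m\in\cN$. It is also closed under $f\mapsto f(\cdot/j)$ for positive integers $j$, because $b_{jm}=b_m*\frac1j\sum_{i=0}^{j-1}\delta_{im}$.

Lemma \ref{lem:mult} supplies good functions that may change sign. The next lemma removes the negative part.

\begin{lemma}\label{lem:pos}
For every finite $\cN\subset H\setminus\{0\}$ there is a good function $f\ge0$ with $f(0)>0$.
\end{lemma}

\noindent{\bf Proof:}
We use induction on $\dim H$. The case $H=0$ is trivial.

(1). {\it For each unit vector $v$ there are a good function $g_v$ and a positive integer $N_v$ such that $g_v(N_vv)>0$ and $g_v(x)\ge0$ for $|x|\ge N_v$.}

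Let $\cN_v=\cN\cap v^\perp$. Choose the signs of the other vectors $m\in\cN$, and a number $h>0$, so that $\ip mv\le-2h$ for all of them. Let $u$ be the convolution product of $(\delta_0-\delta_m)*(\delta_0-\delta_m)$ over these vectors. Then $u-\delta_0$ is supported in $\{\ip xv\le-2h\}$. By Lemma \ref{lem:mult}(b), some multiple $\lambda$ of $u$ has the same property and is balanced for all $m\in\cN_v$.

The induction hypothesis gives a function $f_1$ on $v^\perp$ for the set $\cN_v$. Put $f_0(y+sv)=f_1(y)\chi(s)$, where $\chi\ge0$ is smooth, supported in $[-h,h]$ and positive at $0$. Then $f_0$ is good for $\cN_v$. The function $g=f_0*\lambda$ equals $f_0$ on $\{\ip xv>-h\}$. So $g(0)>0$, and $g$ can be negative only where $\ip xv\le-h$.

Every translate $g*\delta_{Nv}$ is good for $\cN$. For $m\in\cN_v$ this holds because $\lambda$ and $\delta_{Nv}$ are $m$-balanced. For any other $m$, the transform is that of a test function multiplied by $(1-e^{\ip zm})^2=\ip zm^2\,\hat b_m(z)^2$, which gives both requirements. If $x$ is in the support of $g$ and $\ip xv\le-h$, then
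\[
|x+Nv|^2\le N^2-2hN+|x|^2<N^2
\]
once $N$ is large. Take such an integer $N_v$ and put $g_v=g*\delta_{N_vv}$.

(2). Finitely many of the open sets $\{w:g_v(N_vw)>0\}$ cover the unit sphere. Let $R$ be a common multiple of the corresponding $N_v$, and add up the good functions $x\mapsto g_v(N_vx/R)$. The sum is positive for $|x|=R$ and nonnegative for $|x|\ge R$. A suitable positive scalar multiple $G$ of it satisfies, for some $\delta\in(0,1)$ and $B\ge1$,
\[
G\ge1\ \mbox{ if }(1-\delta)R\le|x|\le R,\qquad G\ge0\ \mbox{ if }|x|\ge R,\qquad |G|\le B .
\]

(3). Fix $1<q<1/(1-\delta)$ and positive integers $j_0<j_1<\cdots$ with $q\le j_{i+1}/j_i\le1/(1-\delta)$. For example, take $j_0$ large and $j_{i+1}=\lceil qj_i\rceil$. Put $a=1/(2B+1)$, and choose an integer $\nu$ with $q^\nu\ge1/a$. Consider the good functions
\[
\Gamma_k(x)=\sum_{i=0}^ka^i\,G(x/j_i).
\]
They satisfy $|\Gamma_k|\le2B$ everywhere, and $\Gamma_k\ge0$ for $|x|\ge j_kR$. Suppose that $j_0R\le|x|\le j_kR$, and let $i$ be least with $|x|\le j_iR$. The terms before the $i$th are nonnegative, the $i$th is at least $a^i$, and the later ones total at least $-Ba^{i+1}/(1-a)=-a^i/2$. Hence
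\begin{equation}\label{eq:shell}
\Gamma_k(x)\ge a^k/2\ge j_k^{-\nu}/2\qquad\mbox{for }j_0R\le|x|\le j_kR .
\end{equation}

(4). It remains to repair the fixed ball $|x|\le j_0R$. Apply Lemma \ref{lem:mult}(a) to the convolution product of all the $b_m*b_m$, and convolve the result with a radial test function of integral $1$. This gives a good function $\kappa$ of integral $1$, supported in some ball $|x|\le c_0$. For large $k$ put
\[
\ell=j_kR-c_0,\qquad \rho(x)=\max(0,1-|x|/\ell)^{\nu+1}.
\]
Since $\rho$ is radial, $\rho*\kappa$ is good. It is supported in $|x|\le j_kR$.

Choose $c_1>c_0$, independently of $k$, with $(1+c_0/c_1)^{\nu+1}-1\le1/(2\|\kappa\|_1)$. If $|x|\le\ell-c_1$ and $|y|\le c_0$, then $|\rho(x-y)-\rho(x)|\le\rho(x)/(2\|\kappa\|_1)$. Therefore
\begin{align}
(\rho*\kappa)(x)&\ge\rho(x)/2&&\mbox{if }|x|\le\ell-c_1,\label{eq:in}\\
|(\rho*\kappa)(x)|&\le\|\kappa\|_1\big((c_0+c_1)/\ell\big)^{\nu+1}=O(j_k^{-\nu-1})&&\mbox{if }|x|>\ell-c_1.\label{eq:out}
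\end{align}
Take $f=\Gamma_k+9B\,\rho*\kappa$ with $k$ large. On $|x|\le j_0R$ we have $\rho\ge1/2$, so (\ref{eq:in}) gives $f\ge-2B+9B/4>0$. On $j_0R\le|x|\le j_kR$ we have $f>0$ by (\ref{eq:shell}), (\ref{eq:in}) and (\ref{eq:out}). Elsewhere $f=\Gamma_k\ge0$. $\square$

\medskip\noindent{\bf Proof of Theorem \ref{thm:lattice}:}
Take $f$ from Lemma \ref{lem:pos}. After an integer dilation, it is positive at some nonzero point of $\Lambda$. Fix $m\in\cN$. The restriction of $\partial_m\hat f$ to $m^\perp$ is the transform of the projection of $f(x)\ip xm\,dx$ onto $m^\perp$. As this restriction is zero,
\[
\int_\R f(x+sm)\,\phi(s)\,ds=0\qquad\mbox{for every }x,\mbox{ where }\phi(s)=\ip{x+sm}m .
\]
We pass from the integral to a sum by the reproduction of affine functions by linear splines, as in Strang and Fix (1973). Write $f=b_m*b_m*g$. Then $f(x+sm)=\int\Delta(s-r)g(x+rm)\,dr$ with $\Delta(s)=\max(0,1-|s-1|)$. Since $\phi$ is affine,
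\[
\sum_{j\in\Z}\Delta(j-r)\phi(j)=\phi(r+1)=\int_\R\Delta(s-r)\phi(s)\,ds .
\]
Consequently $\sum_{j\in\Z}f(x+jm)\ip{x+jm}m=0$ for every $x$. The points of $\Lambda$ on a line parallel to $m$ form a union of cosets of $\Z m$. So the probability distribution on $\Lambda$ proportional to $f$ has the required properties. $\square$

\medskip\noindent{\bf Preparation for Theorem \ref{thm:reg}.}
Call a subset of $\R^N$ {\it definable} if it is given by a first order formula built from polynomial inequalities with rational coefficients. By the Tarski--Seidenberg transfer principle (Bochnak, Coste and Roy (1998), Chapter 5), every nonempty definable set contains a point with algebraic coordinates. We encode a system in $\R^r$ by a list of $r\times r$ matrices whose column spaces are the subspaces.

\begin{lemma}\label{lem:transfer}
If a definable set of systems in $\R^r$ meets only finitely many isomorphism classes, then all its members are algebraic.
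\end{lemma}

\noindent{\bf Proof:}
Let $c$ be the number of classes. The $c$-tuples of pairwise non-isomorphic members form a nonempty definable set. An algebraic point of this set represents every class. $\square$

\medskip\noindent{\bf Proof of Theorem \ref{thm:reg}:}
We may assume $H\ne0$.

(1). Suppose that the system is rational in some basis. The subspaces $H_i^\perp$ are then rational in the dual basis $w_1,\dots,w_r$. Let $\Lambda$ be the lattice generated by this dual basis. Choose a finite $\cN\subset\Lambda\setminus\{0\}$ that contains all $w_a$, all $w_a+w_b$, and a spanning set of each $H_i^\perp$. Let $\xi$ be given by Theorem \ref{thm:lattice}.

If $m\in\cN\cap H_i^\perp$, then $P_i\xi$ is a function of $P_{m^\perp}\xi$, so $E[\ip\xi m|P_i\xi]=0$. Hence $E[\xi|P_i\xi]=P_i\xi$. Since $\cN$ spans $H$, the mean of $\xi$ is zero. For $m\in\cN$ and $y\perp m$ we have $E[\ip\xi m\ip\xi y]=0$, so $m$ is an eigenvector of the covariance. This applies to all $w_a$ and $w_a+w_b$, so the covariance is a multiple of the identity. It is nonzero, and rescaling $\xi$ gives (i).

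(2). Suppose that the system is algebraic. There are a number field $\mathbb K\subset\R$ and $\mathbb K$-spaces $V_i\subseteq V$ with $H=V\otimes_{\mathbb K}\R$ and $H_i=V_i\otimes_{\mathbb K}\R$. The algebra $\mathbb K\otimes_\Q\R$ is a product of fields, one of which is $\R$ with the given embedding of $\mathbb K$. Splitting off this factor gives
\[
V\otimes_\Q\R=H\oplus H',\qquad V_i\otimes_\Q\R=H_i\oplus H_i',\qquad H_i'\subseteq H'.
\]
This larger system is rational. Extend the inner product of $H$ so that $H'\perp H$, and apply (1) to obtain a random vector $(\xi,\xi')$. Then $E[\xi|P_i\xi,P_i'\xi']=P_i\xi$, so $\xi$ satisfies (i).

(3). Conversely, assume (i), and let $\Omega$ be the support of $\xi$. Give $\R^\Omega$ the inner product $E[f(\xi)g(\xi)]$, and let $W_i$ be the subspace of functions of $P_i\xi$. The system $(\R^\Omega;(W_i)_i)$ is rational, since each $W_i$ is spanned by indicator functions. The map $Jy=\ip y\xi$ is an isometry from $H$ into $\R^\Omega$, and (i) says that $P_{W_i}J=JP_i$. Thus $Q=J^*$ satisfies
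\begin{equation}\label{eq:retract}
QJ=I,\qquad JH_i\subseteq W_i,\qquad QW_i\subseteq H_i\quad\mbox{for all }i.
\end{equation}
The systems in $\R^{\dim H}$ for which some linear maps $J,Q$ satisfy (\ref{eq:retract}) form a definable set. Each of them is isomorphic to a direct summand of $(\R^\Omega;(W_i)_i)$. By the Krull--Schmidt theorem, the decomposition of a system into indecomposable systems is unique up to order and isomorphism. So there are only finitely many classes of summands, and Lemma \ref{lem:transfer} gives (ii). $\square$

\medskip\noindent{\bf Proof of Theorem \ref{thm:model}:}
(1). By Gram factorization, $F$ is completable exactly when there are real $(2^dn)\times n$ matrices $f_S$ with
\begin{equation}\label{eq:gram}
f_S^*f_T=F_S\qquad\mbox{whenever }S\subseteq T .
\end{equation}
Given these matrices, let $H_S$ be the span of the columns of all $f_T$ with $T\subseteq S$, and put $H=H_{[d]}$ and $A=f_{[d]}$. For $T\subseteq S$ we have $f_T^*(A-f_S)=0$. Hence $P_SA=f_S$, and we have a model. Conversely, a model gives the completion $K_{S,T}=A^*P_SP_TA$.

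(2). Suppose that $C(Y|X_S)=\varepsilon F_S$ for categorical variables. Let $H_S$ be the space of functions of $X_S$ with mean zero, with covariance as inner product. Put $Au=\varepsilon^{-1/2}\ip u{\pi_{[d]}-p}$. The projection $P_S$ is conditional expectation given $X_S$, so this is a model of $F$. If $\Omega$ is the support of $X_{[d]}$, then $H_{[d]}\cong\R^\Omega/\R\one$, and $H_S$ is spanned by classes of indicator functions. The system is therefore rational.

(3). Given an algebraic model, take $\xi$ from Theorem \ref{thm:reg}. Since $F_{[d]}\one=0$, we have $A\one=0$. As $\xi$ is bounded, $p+\sqrt\varepsilon A^*\xi$ is a probability vector for all small $\varepsilon>0$. Take it as the conditional distribution of $Y$ given $\xi$. Then $Y$ has marginal $p$. Apply Lemma \ref{lem:share} with $Z_T=P_T\xi$. For $T\subseteq S$ the variable $Z_T$ is a function of $Z_S$, so
\[
\pi_S=p+\sqrt\varepsilon A^*E[\xi|P_S\xi]=p+\sqrt\varepsilon A^*P_S\xi .
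\]
Its covariance is $\varepsilon A^*P_SA=\varepsilon F_S$. $\square$

\medskip\noindent{\bf Proof of Theorem \ref{thm:ineq}:}
Let $F$ be completable, and take $f_S$ as in (\ref{eq:gram}). Put $g_i=f_{\{i\}}e_i$ and $h_{ij}=f_{\{i,j\}}(e_i-e_j)$. Since the row sums of each $F_S$ vanish,
\[
|g_i|^2=F_{\{i\}}^{ii},\qquad
|h_{ij}|^2=2F_{\{i,j\}}^{ii}+2F_{\{i,j\}}^{jj}-F_{\{i,j\}}^{kk},
\]
\[
\sum_{i<j}\ip{g_i-g_j}{h_{ij}}=\sum_i\sum_{j\ne i}\big(F_{\{i\}}^{ii}-F_{\{i\}}^{ij}\big)=3\sum_i|g_i|^2 .
\]
Also $\sum_{i<j}|g_i-g_j|^2+|\sum_ig_i|^2=3\sum_i|g_i|^2$. It follows that
\[
\sum_{i<j}|h_{ij}|^2-3\sum_i|g_i|^2=\sum_{i<j}|h_{ij}-g_i+g_j|^2+\Big|\sum_ig_i\Big|^2\ge0 .
\]
This is the inequality for $F$. By (\ref{eq:C}) and Remark \ref{rmk:incl}, it implies (\ref{eq:ineq}). $\square$

\medskip\noindent{\bf Proof of Theorem \ref{thm:four}:}
For later use, we allow any $n\ge3$, $d\ge4$ and $p$. Consider the vectors
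\[
a_1=(0,1,-1),\quad a_2=(-1,0,1),\quad a_3=(1,-1,0),\quad a_4=a_4(t)=(1,t,-1-t),
\]
padded with zeros if $n>3$. Let $H$ be the plane that they span, and let $A=P_H$. Define $H_S$ to be $0$, $\R a_i$ or $H$ according as $S\cap[4]$ is empty, equals $\{i\}$, or has at least two elements. This is a model of a profile $F(t)$, whose entries are continuous rational functions of $t$. For $n=3$ and $d=4$, the diagonals of the matrices $6\varepsilon F_S(t)$ are the vectors in the theorem. By (\ref{eq:C}), it suffices to decide when $F(t)$ is attainable.

If $t$ is algebraic, the model is algebraic, and Theorem \ref{thm:model} applies.

Conversely, suppose that $C(Y|X_S)=\varepsilon F_S(t)$. Let $\Omega$ be the support of $X_{[4]}$, give $\R^\Omega$ the inner product of its distribution, and let $W_i$ be the subspace of functions of $X_i$. Define $J:H\to\R^\Omega$ by $Ju=\varepsilon^{-1/2}\ip u{\pi_{[4]}-p}$. Then
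\[
|Ju|=|u|,\qquad |P_{W_i}Ju|=|P_{\R a_i}u|\qquad(u\in H,\ i\le4).
\]
Hence $Ja_i\in W_i$, and $Ju\perp W_i$ whenever $u\perp a_i$. So (\ref{eq:retract}) holds with $Q=J^*$ and $H_i=\R a_i$.

Write $J$ and $Q$ as matrices in the basis $a_1,a_2$ of $H$ and the standard basis of $\R^\Omega$. Then (\ref{eq:retract}) is a system of polynomial equations over $\Q$ in their entries and $t$. Let $t_1,\dots,t_N$ be distinct complex conjugates of $t$ over $\Q$ if $t$ is algebraic, and arbitrary distinct transcendental numbers otherwise. The map $t\mapsto t_b$ extends to an embedding into $\mathbb C$ of the field generated by $t$ and these entries. We obtain complex matrices $J_b,Q_b$ that satisfy the complexified (\ref{eq:retract}) with $t_b$ in place of $t$.

The map $Q_bJ_c$ preserves the three distinct lines $\mathbb Ca_1,\mathbb Ca_2,\mathbb Ca_3$, so it is scalar. It sends $a_4(t_c)$ into $\mathbb Ca_4(t_b)$, so it is zero for $b\ne c$. Thus the block matrix $(Q_bJ_c)_{b,c}$ is the identity of order $2N$. It factors through $\mathbb C^\Omega$, whence $2N\le|\Omega|$. A transcendental $t$ would allow every $N$, which is impossible. For algebraic $t$, take $N=D$. $\square$

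\medskip\noindent{\bf Proof of Theorem \ref{thm:main}:}
(1). The orthogonal direct sum of algebraic models of $F$ and $F'$ is an algebraic model of $F+F'$. So the cone $\cA$ is convex. The cone $\cG$ is closed, because (\ref{eq:gram}) bounds the entries of $f_S$ in terms of the trace of $F_S$.

If $F\in\cG$ has algebraic entries, the solution set of (\ref{eq:gram}) is nonempty and definable, so it contains an algebraic point. The model built from this point in the proof of Theorem \ref{thm:model} is algebraic. Hence $F\in\cA$. Such profiles are dense in $\cG$, since the intersection of $\cG$ with a rational open box is definable. Thus $\cG$ is the closure of $\cA$. A convex set contains the relative interior of its closure.

(2). If $n=2$, each $F_S$ is a multiple of $(e_1-e_2)(e_1-e_2)^*$, and Theorem \ref{thm:tau} gives $\cM\subseteq\cA$.

(3). If $d=1$, then clearly $\cG=\cM$. Let $d=2$ and $F\in\cM$, and write $F_i=F_{\{i\}}$ and $M=F_{[2]}$. The only free block of a completion is $K_{\{1\},\{2\}}$, together with its transpose. Set it equal to $F_1M^+F_2$, where $M^+$ is the Moore--Penrose inverse. Since $0\preceq F_i\preceq M$, the range of $F_i$ lies in that of $M$, and $F_i-F_iM^+F_i\succeq0$. The Schur complement of $M$ is block diagonal with these two blocks. So $F\in\cG$.

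(4). We show that $\cA=\cG$ for $d\le3$. A representation of a finite partially ordered set is a system indexed by that set in an order preserving way. Kleiner (1972) proved that, over any field, there are only finitely many indecomposable representations up to isomorphism if and only if the set contains none of five critical posets as an induced subposet. One critical poset is the antichain of four elements. Another is the disjoint union of three mutually incomparable chains of two elements. The remaining three have seven or eight elements.

For $d=3$, the nonempty proper subsets of $[d]$ form a poset with six elements. It has no antichain of size four, and its comparability graph is connected. So it contains no critical poset, and the same is true for $d\le2$. The systems underlying the models of a given dimension therefore fall into finitely many isomorphism classes. They form a definable set. By Lemma \ref{lem:transfer} every model is algebraic, and Theorem \ref{thm:model} gives $\cA=\cG$.

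(5). Let $n\ge3$ and $d\ge3$. Pad the matrices of Example \ref{ex:three} with zeros and put $F_S=F_{S\cap[3]}$. This profile is monotone. A completion of it would restrict to a completion of the example, contrary to Theorem \ref{thm:ineq}. So $\cG\ne\cM$.

(6). Let $n\ge3$ and $d\ge4$. By the proof of Theorem \ref{thm:four}, the continuous rational curve $t\mapsto F(t)$ lies in $\cG$, and the preimage of $\cA$ is the set of real algebraic numbers. This set is not closed, and it is not a finite union of points and intervals. Hence $\cA\ne\cG$, and $\cA$ is neither closed nor semialgebraic. $\square$

\section*{REFERENCES}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item And\^o, T. (1963). On a pair of commutative contractions. {\it Acta Sci. Math. (Szeged)} 24, 88--90.
\item Benaloh, J. and Leichter, J. (1990). Generalized secret sharing and monotone functions. {\it Advances in Cryptology, CRYPTO '88}, 27--35.
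\item Bochnak, J., Coste, M. and Roy, M.-F. (1998). {\it Real Algebraic Geometry}. Springer.
\item Brooks, B., Frankel, A. and Kamenica, E. (2022). Information hierarchies. {\it Econometrica} 90, 2187--2214.
\item Chalykh, O. A. and Veselov, A. P. (1990). Commutative rings of partial differential operators and Lie algebras. {\it Comm. Math. Phys.} 126, 597--611.
\item Cover, T. M. and Van Campenhout, J. M. (1977). On the possible orderings in the measurement selection problem. {\it IEEE Trans. Systems Man Cybernet.} 7, 657--661.
\item Dykema, K., Paulsen, V. I. and Prakash, J. (2019). Non-closure of the set of quantum correlations via graphs. {\it Comm. Math. Phys.} 365, 1125--1142.
\item Eaton, M. L. (1986). A characterization of spherical distributions. {\it J. Multivariate Anal.} 20, 272--276.
\item Gardner, R. J. and Gritzmann, P. (1997). Discrete tomography: determination of finite sets by X-rays. {\it Trans. Amer. Math. Soc.} 349, 2271--2295.
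\item Goodman, L. A. and Kruskal, W. H. (1954). Measures of association for cross classifications. {\it J. Amer. Statist. Assoc.} 49, 732--764.
\item Huang, W., Shi, Y. and Wang, X. (2011). Nominal association measures for categorical data. arXiv:1109.2553 (also titled Nominal association vector and matrix).
\item Huang, W., Shi, Y. and Wang, X. (2013). A nominal association matrix with feature selection for categorical data. arXiv:1307.7841.
\item Kleiner, M. M. (1972). Partially ordered sets of finite type. {\it Zap. Nauchn. Sem. LOMI} 28, 32--41.
\item Lu, Y. and Sun, W. (2025). Linear type conditional specifications for multivariate count variables. arXiv:2502.20227.
\item Parrott, S. (1970). Unitary dilations for commuting contractions. {\it Pacific J. Math.} 34, 481--490.
\item Strang, G. and Fix, G. (1973). A Fourier analysis of the finite element variational method. In {\it Constructive Aspects of Functional Analysis}, C.I.M.E., 793--840.
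\item Zhang, Z. and Yeung, R. W. (1997). A non-Shannon-type conditional inequality of information quantities. {\it IEEE Trans. Inform. Theory} 43, 1982--1986.
\item Zhang, Z. and Yeung, R. W. (1998). On characterization of entropy function via information inequalities. {\it IEEE Trans. Inform. Theory} 44, 1440--1452.
\item Zhao, G. (2026). Stochastic operator algebras: intrinsic cumulant geometry. arXiv:2606.29292.
\end{list}
}

\end{document}
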